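# Elementary Proofs for Ansatz Independent Shadow Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ansatz Independent Shadow Optimization (AISO) evaluates variational cost functions from shallow shadows. Its main theorem asserts that $O(\|O\|_F^2\log C)$ copies of a typical state suffice for $C$ evaluations. The printed proof has a gap: it controls one evaluation and treats the result as covering all $C$. We give a short proof of what that argument does establish, including the shadow norm bound that it imports. We show that its ingredients cannot give the simultaneous guarantee. We then prove that guarantee directly, with the original estimator and sample sizes, for every input state and every observable of polynomial rank. This covers both applications of AISO. **We fall short of the full statement for observables of higher rank.** For these we obtain the $\log C$ dependence only with more samples per block or a slightly modified estimator.

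## Introduction

A variational quantum algorithm evaluates a cost function many times, and ordinarily each evaluation consumes new copies of the input state. Basheer, Feng, Ferrie and Li [1] proposed AISO, which computes every evaluation from one collection of shallow shadows. They derive their main result (Theorem 4 of the arXiv version) from Markov's inequality, the median-of-means theorem of [2], and the average-case shadow norm bound of [3].

Markov's inequality yields a set of good input states for each observable. The derivation needs a single set that is good for all $C$ observables, and does not supply one. Our contributions are the following.

1. *A short proof for each evaluation.* One coefficient of the second moment bounds all eigenvalues of the measurement channel, and a union bound over qubits bounds that coefficient. Neither imported theorem is needed.
2. *A counterexample to the inference.* There is an ensemble for which both imported bounds hold and the conclusion fails.
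3. *The simultaneous guarantee.* We bound the third moment of the brickwork ensemble by an elementary doubling argument. This proves the theorem as stated for observables of polynomial rank, without the assumption of a random input.

The first proof is the simplification. The third is longer and supplies a step missing from [1]. The only fact about random circuits that we quote is that two-qubit Clifford gates form a 3-design.

We first discuss related works and fix notation. We then state the results and apply them to the two tasks of [1]. The proofs are in the Technical Appendix.

## Related Works

Bertoni et al. [3] proved the average-case bound for brickwork shadows. Lemma 1 below is a short proof of their result. The expansion of circuit moments in permutations, with its domain wall rules, comes from [4, 5, 6]. Reading the second moment as a probability distribution, and separating walls that survive from walls that annihilate, are ideas of Dalzell, Hunter-Jones and Brandão [7].

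Schuster, Haferkamp and Huang [8] showed that approximate 3-designs give a variance bound with a Frobenius norm term and a small trace norm term. Our bound has this form. Their estimator is biased, whereas AISO inverts the channel exactly. Cho, Oh and Kim [9] handle the exact inverse and all observables, but for two layers of large Clifford blocks, which is a different ensemble. They also show that the design property alone does not imply their bound.

Brickwork circuits of logarithmic depth are known to be relative-error designs. See Thabet et al. [10] for order two, and Li [11] for general order on an open chain. Li also reports another manuscript treating fixed order, which we have not seen. Our Lemma 2 is a close relative of the order-three case, and what we add is a short direct proof. Building up randomness on growing blocks appears in [8, 11, 12].

## Background

### Shallow Shadows

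As in [3], an even number $n\ge4$ of qubits lie on a ring. The ensemble $\mathcal U_d$ consists of $d$ brickwork layers of independent, uniformly random two-qubit Clifford gates. We read $d=\Theta(\log n)$ as allowing a sufficiently large constant. Logarithms are natural, and for operators $\|\cdot\|_1$ is the trace norm.

Put $\phi=U^\dagger|u\rangle\langle u|U$. The symbol $\mathbb E$ averages over $U\sim\mathcal U_d$ and a *uniform* string $u$. When a state $\rho$ is measured, the outcome has density $L=2^n\operatorname{tr}(\rho\phi)$ with respect to this average. The measurement channel and the shadow are
$$\Delta(Y)=2^n\,\mathbb E[\operatorname{tr}(Y\phi)\,\phi],\qquad \hat\rho=\Delta^{-1}(\phi).$$

Let $\widetilde O$ be the traceless part of an observable $O$, and set
$$O'=2^{-n}\Delta^{-1}(\widetilde O),\qquad X=2^n\operatorname{tr}(O'\phi).$$
The unbiased estimate $\operatorname{tr}(O\hat\rho)$ differs from $X$ by a constant, so its variance is at most $\mathbb E[LX^2]$.

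A random pure state is a *state 1-design* if its mean is $\mathbb 1/2^n$. Averaging over such a state replaces $L$ by $1$.

### Variational Quantum Algorithms

An ansatz $V$ and fixed parameter vectors $\boldsymbol\theta^{(1)},\dots,\boldsymbol\theta^{(C)}$ define observables
$$O_c=V(\boldsymbol\theta^{(c)})^\dagger\, O\,V(\boldsymbol\theta^{(c)}).$$
The cost values are $\operatorname{tr}(O_c\rho)$. Each $O_c$ has the same spectrum as $O$, and we use nothing else about the ansatz.

## Ansatz Independent Shadow Optimization

### Method

AISO draws $T_1$ blocks of $T_2$ independent shadows of $\rho$. Its estimate of $\operatorname{tr}(O_c\rho)$ is the median of the block means of $\operatorname{tr}(O_c\hat\rho)$. We say that an estimate or a block mean *fails* if its error exceeds $\epsilon$.

Throughout, $\epsilon,\delta\in(0,1)$, $m>1/\delta$, and the sample sizes are those of [1]:
$$T_1\ge2\log\frac{2(m-1)C}{m\delta-1},\qquad T_2\ge\frac{136\,m\,\|O\|_F^2}{\epsilon^2}.\tag{1}$$

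### Sample Complexity

**Claim** ([1, Theorem 4]). *If $d=\Theta(\log n)$ and $\rho$ is drawn from a state 1-design, then with probability at least $1-\delta$ none of the $C$ estimates fails.*

The proof in [1] shows that $\mathbb E[LX^2]\le4m\|O\|_F^2$ outside a set of states of probability $1/m$. Conjugating $O$ preserves $\|O\|_F$ but changes this set. The argument therefore bounds the failure probability of each estimate separately by $\delta$. Our first theorem improves that bound.

**Theorem 1.** *Let $d\ge5\log(4n)$ and let $\rho$ be drawn from a state 1-design. For every $O$, each estimate fails with probability at most $1/(34m)$. In particular, the Claim holds whenever $C\le34m\delta$.*

For unrestricted $C$, an average-case variance bound is not enough.

**Proposition 2.** *There are Clifford ensembles, on arbitrarily many qubits, that satisfy $\mathbb E X^2\le2\|O\|_F^2$ for every $O$ and violate the conclusion of the Claim.*

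The brickwork ensemble has the additional structure that is needed.

**Theorem 3.** *There is an absolute constant $c_0$ such that, for every state $\rho$ and every $C$, with probability at least $1-\delta$ no estimate fails, in each of the following cases.*

*(a) $\|O\|_1^2\le r\|O\|_F^2$ for some $r\ge1$, and $d\ge c_0\log(nr)$.*

*(b) $O$ is arbitrary, $d\ge c_0\log n$, and also $T_2\ge160^3\|O\|_F^4/\epsilon^4$.*

*(c) $O$ is arbitrary, $d\ge c_0\log(100nT_2)$, and the estimates are computed after setting to zero the eigenvalues of $O$ of modulus at most $\epsilon/100$.*

An observable of rank $r$ satisfies the norm condition in (a). Thus (a) proves the Claim for polynomial rank. In (c), the depth is logarithmic whenever the number of samples is polynomial.

## Applications

### Variational Quantum State Preparation

The observable is $|0\rangle\langle0|$. Theorem 3(a) with $r=1$ gives the sample complexity asserted in [1], for every target state.

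### Variational Quantum Circuit Synthesis

The observables are rank-one projectors onto the Choi states of the ansatz. Theorem 3(a), applied on $2n$ qubits with $r=1$, gives the asserted sample complexity for every target gate.

## Conclusion and Future Direction

The logarithmic dependence on $C$ holds for every state and observable, and the constants of [1] are valid for observables of polynomial rank. We have neither proved nor refuted the Claim for higher rank with both the estimator and $T_2$ unchanged. It would follow from the bound $\mathbb E[LX^2]\le13\|O\|_F^2$ for all $\rho$ and $O$ at logarithmic depth, a brickwork analogue of the result in [9].

## References

[1] A. Basheer, Y. Feng, C. Ferrie, S. Li. Ansatz-agnostic exponential resource saving in variational quantum algorithms using shallow shadows. arXiv:2309.04754; IJCAI 2024.

[2] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics* 16, 1050 (2020).

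[3] C. Bertoni, J. Haferkamp, M. Hinsche, M. Ioannou, J. Eisert, H. Pashayan. Shallow shadows: Expectation estimation using low-depth random Clifford circuits. arXiv:2209.12924.

[4] A. Nahum, S. Vijay, J. Haah. Operator spreading in random unitary circuits. *Phys. Rev. X* 8, 021014 (2018).

[5] T. Zhou, A. Nahum. Emergent statistical mechanics of entanglement in random unitary circuits. *Phys. Rev. B* 99, 174205 (2019).

[6] N. Hunter-Jones. Unitary designs from statistical mechanics in random quantum circuits. arXiv:1905.12053.

[7] A. Dalzell, N. Hunter-Jones, F. Brandão. Random quantum circuits anticoncentrate in log depth. *PRX Quantum* 3, 010333 (2022).

[8] T. Schuster, J. Haferkamp, H.-Y. Huang. Random unitaries in extremely low depth. arXiv:2407.07754.

[9] G. Cho, C. Oh, D. Kim. Quantum state learning beyond approximate unitary designs. arXiv:2609.39994.

[10] S. Thabet, Y. Teng, R. Puig, Z. Holmes, A. Angrisani. Brickwork circuits are approximate unitary 2-designs in logarithmic depth. arXiv:2612.34759.

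[11] Z. Li. Unstructured random circuits form unitary designs quickly. arXiv:2612.28380.

[12] N. LaRacuente. Quantum relative entropy decay composition yields shallow, unstructured k-designs. Preprint (2025).

[13] Z. Webb. The Clifford group forms a unitary 3-design. *Quantum Inf. Comput.* 16, 1379 (2016).

[14] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 299 (1965).

## Technical Appendix

### The Gate Rule

Let $k\in\{2,3\}$. A *colouring* $\pi$ assigns an element of $S_k$ to each qubit. The operator $R_\pi$ permutes the $k$ copies of qubit $i$ by $\pi_i$. A *wall* is an adjacent pair of qubits with different colours. If $\operatorname{dist}$ is the transposition distance on $S_k$, then
$$g(\sigma,\pi):=2^{-kn}\operatorname{tr}(R_\sigma^\dagger R_\pi)=\prod_i2^{-\operatorname{dist}(\sigma_i,\pi_i)}.$$
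We use the same product for colourings of a subset of the qubits.

Write $[xy]$ for the operator of two qubits coloured $x,y$. By the 3-design property [13], averaging over conjugation by a Clifford gate is the orthogonal projection onto the span of the operators $[zz]$. It fixes $[xx]$, and otherwise
$$[xy]\mapsto\begin{cases}\frac25\big([xx]+[yy]\big),&\operatorname{dist}(x,y)=1,\\[2pt] \frac1{10}\big([xx]+[yy]-[vv]\big)+\frac15\sum_{z}[zz],&\operatorname{dist}(x,y)=2.\end{cases}\tag{2}$$
Here $v$ is the third permutation with the parity of $x$ and $y$, and $z$ runs over the three of opposite parity.

To verify (2), compare normalized inner products with each $[zz]$. In the first case the two sides give $2^{-2j-1}$ and $\frac25(4^{-j}+4^{-j-1})$ for some $j$, and these are equal. In the second case both sides give $1/16$ against $[vv]$ and $1/4$ against the other five.

So a gate on a wall multiplies total absolute weight by at most $0.9$, and by $0.8$ if $k=2$.

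Number the layers starting from the measurement, and call the gate positions of layer $t$ the *$t$-pairs*. Layer 1 produces a positive multiple of $\sum_{z\in S_k}[zz]$ on each of its pairs. Applying (2) layer by layer defines weights $w_t$ such that, at depth $t$,
$$\mathbb E\,\phi^{\otimes k}=2^{-kn}\sum_\pi w_t(\pi)R_\pi,\qquad \sum_\pi w_t(\pi)g(\sigma,\pi)=\mathbb E\operatorname{tr}(R_\sigma^\dagger\phi^{\otimes k}).\tag{3}$$
After a layer, every colouring is constant on that layer's pairs. Hence *the next layer has a gate on every wall*.

### Proof of Theorem 1

**Lemma 1.** *If $d\ge5\log(4n)$, then $\Delta(P)=t_PP$ with $t_P\ge2^{-n-1}$ for every Pauli string $P$. Consequently $\mathbb EX^2=\operatorname{tr}(\widetilde OO')\le2\|O\|_F^2$.*

*Proof.* Take $k=2$, so all weights are nonnegative. Let $F$ be the all-swap colouring. For Pauli strings, $\operatorname{tr}[(P\otimes Q)R_\pi]$ is zero if $P\ne Q$ and nonnegative if $P=Q$. So $\Delta$ is diagonal, and keeping only $\pi=F$ in (3) gives $2^nt_P\ge w_d(F)$.

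Since $\phi$ is pure, (3) shows that $\mu(\pi)=w_d(\pi)g(F,\pi)$ is a probability distribution. Note that $\mu(F)=w_d(F)$. Let $\sigma$ be $F$ with qubit $i$ recoloured to the identity. Then
$$\mathbb E\operatorname{tr}(R_\sigma\phi^{\otimes2})=\tfrac12+\tfrac32\,\mu(\pi_i=\mathrm{id}).$$

We can also compute the left side by applying layers $d,\dots,1$ to $R_\sigma$. Each $R_\pi$ has expectation $1$ in $|u\rangle^{\otimes2}$, so the answer is the total resulting weight. Nonconstant colourings carry at most $0.8^d$. Gates preserve inner products with constant colourings, so $F$ carries at most $g(F,\sigma)=\frac12$, and the all-identity colouring carries at most $2^{1-n}$.

Hence $\mu(\pi_i=\mathrm{id})\le\frac23(2^{1-n}+0.8^d)$. A union bound over $i$ gives
$$\mu(F)\ge1-\tfrac23n\,(2^{1-n}+0.8^d)\ge1-\tfrac13-\tfrac16=\tfrac12.\qquad\square$$

Averaged over $\rho$, a block mean therefore has mean squared error at most $2\|O\|_F^2/T_2\le\epsilon^2/(68m)$. It fails with probability at most $1/(68m)$. The median fails only if at least half of the blocks fail. By Markov's inequality, this has probability at most $1/(34m)$. A union bound over $c$ gives the last assertion. $\square$

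### Proof of Proposition 2

Let $n=\ell^2$, and apply independent uniform Clifford gates to $\ell$ groups of $\ell$ qubits. The channel is a product of depolarizing channels [2]. Its eigenvalues are at least $(2^\ell+1)^{-\ell}\ge2^{-n-1}$, so $\mathbb EX^2\le2\|O\|_F^2$.

Let $\rho$ be a uniformly random computational basis state. Let the $O_c$ be all $C=2^n$ basis projectors, which arise from $|0\rangle\langle0|$ by single-qubit rotations. Take $\epsilon=\delta=1/3$, $m=4$, and the smallest sizes in (1), so that $T_1T_2=O(\ell^2)$.

One of the $O_c$ equals $\rho$ and has true value $1$. Its single-shadow estimate is a product of $\ell$ independent variables $Y=(2^\ell+1)p-1$ of mean $1$, where $p$ is the Born probability of the outcome observed on a group.

Stabilizer states have $p\ge2^{-\ell}$ on their support, so $Y\ge2^{-\ell}$, with equality when the rotated state has full support. There are $2^\ell\prod_{i=1}^\ell(2^i+1)$ stabilizer states, of which $2^\ell\prod_{i=1}^\ell2^i$ have full support. This fraction is at least $1/e$. By Cauchy–Schwarz, for large $\ell$ the mean of $\sqrt Y$ is at most
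$$2^{-\ell/2}+\sqrt{1-1/e}\le0.9 .$$

A single-shadow estimate thus exceeds $1/2$ with probability at most $\sqrt2\cdot0.9^\ell$. With probability tending to $1$, all $T_1T_2$ of them are at most $1/2$, and the estimate fails. $\square$

### The Third Moment

From now on $k=3$.

**Lemma 2.** *There is an absolute constant $c_0$ such that, for $r\ge1$ and $d\ge c_0\log(nr)$,*
$$\eta:=\sum_{\pi\text{ nonconstant}}|w_d(\pi)|\le\frac1{16r}.$$

*Proof.* A *test on a set $W$* of qubits is a function
$$f(\pi)=h(\pi|_W)\,g(\sigma,\pi|_{W^c}),\qquad |h|\le1,$$
where $\sigma$ is any colouring of the complement $W^c$. Put $\langle f\rangle_t=\sum_\pi w_t(\pi)f(\pi)$, and let $Z_t(W)$ be the maximum of $|\langle f\rangle_t|$ over tests on $W$.

Factors of $g$ lie in $[0,1]$ and can be absorbed into $h$. So a test on $W$ is also a test on any larger set. By (3), $Z_t(\emptyset)\le1$. On the whole ring, $Z_t=\sum_\pi|w_t(\pi)|$. We use two operations on tests.

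*Peeling.* Suppose $W$ is a union of $(t+1)$-pairs. Then $\langle f\rangle_{t+1}$ is a combination of values $\langle f'\rangle_t$ of tests on $W$, with absolute coefficients summing to at most $1$.

Indeed, gate averages are self-adjoint, so those outside $W$ can be applied to $\sigma$ by (2). Those inside replace $h$ by $h'(\pi)=\sum_{\pi'}J(\pi,\pi')h(\pi')$, where $J$ is the product of the coefficients in (2). If $\omega$ of these gates lie on walls of $\pi$, then $\sum_{\pi'}|J(\pi,\pi')|\le0.9^{\omega}$.

*Splitting.* Suppose $W$ is a disjoint union of $q$ arcs, each of length at least $2$. For a set $S$ of these arcs, call a test on their union *$S$-broken* if it vanishes whenever some arc of $S$ is monochrome. Every test on $W$ can be written as $\sum_Sf_S$, where $f_S$ is a combination of $S$-broken tests with absolute coefficients summing to at most $49^q$.

To see this, fix one arc $I$. The $6\times6$ matrix $(2^{-|I|\operatorname{dist}(x,y)})$ has unit diagonal and off-diagonal row sums at most $7/8$. Its inverse therefore has norm at most $8$ on $\ell_\infty$. Hence there is a unique function
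$$\Pi_Ih=\sum_{x\in S_3}h_x(\pi|_{W\setminus I})\,g(x^I,\pi|_I)$$
that agrees with $h$ whenever $I$ is monochrome, and it has $|h_x|\le8$. The remainder $(1-\Pi_I)h$ is bounded by $49$ and vanishes when $I$ is monochrome. The operators $\Pi_I$ act on disjoint variables, so expanding $\prod_I(\Pi_I+(1-\Pi_I))$ gives the decomposition.

If the arcs are $t$-pairs, only $S=\emptyset$ contributes to $\langle f\rangle_t$. Thus
$$Z_t(W)\le7^{|W|}\quad\text{when $W$ is a union of $t$-pairs.}\tag{4}$$

Let $H(t,b,A)$ be the statement that $Z_t(W)\le A^q$ whenever $W$ is a union of $q$ arcs of length at most $b$. The case $q=0$ always holds.

**Step 1: a starting scale.** *There are $t_0$ and arbitrarily large $b$, independent of $n$, for which $H(t_0,b,e^{b/300})$ holds.*

Choose rationals $\beta$ and then $\alpha$ in $(0,1)$ so small that
$$(98e/\beta)^\beta\le e^{1/1200},\qquad(36e/\alpha)^\alpha\le2^\beta.$$
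Choose $\lambda>0$ such that $(2/3)^{\beta N}+0.9^{\alpha N}\le e^{-\lambda N}$ for all large $N$, and set $t_0=1+\lceil2/\lambda\rceil$. Take $b\ge2t_0$ large, with $\alpha b$ and $\beta b$ integers.

Given $W$ with $q\ge1$, put $N=2bq$, $i=\alpha N\ge q$ and $j=\beta N$. Set $W_{t_0+1}=W$, and let $W_s$ be the union of the $s$-pairs that meet $W_{s+1}$. Each $W_s$ is a union of $q$ arcs and has at most $N$ qubits. Write $z_s=Z_s(W_s)$. By (4), $z_1\le7^N$.

Fix $s<t_0$ and a colouring $\sigma$ outside $W_s$. For a colouring $\xi$ of $W_s$, let $a(\xi)$ be the value at time $s$ of the test whose $h$ is the indicator of $\xi$. Then $\sum_\xi|a(\xi)|\le z_s$, and only colourings constant on $s$-pairs contribute.

We bound one such $a(\xi)$ by truncated inclusion–exclusion. For a set $S$ of $s$-pairs in $W_s$, let
$$h_S(\xi')=g(\xi,\xi')\cdot\mathbf 1[\xi'\text{ differs from }\xi\text{ on every pair in }S].$$
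Together with $\sigma$, this defines a test on the pairs of $S$ alone. By (4), its value has modulus at most $49^{|S|}$. The sum $\sum_{|S|\le j}(-1)^{|S|}h_S(\xi')$ equals $1$ at $\xi'=\xi$. If $\xi'$ differs from $\xi$ on $p\ge1$ pairs, its modulus is at most $4^{-p}\binom{p-1}{j}\le3^{-j}$. Using $\sum_{l\le j}\binom Nl\le(eN/j)^j$, we obtain
$$|a(\xi)|\le(49e/\beta)^{j}+3^{-j}z_s.$$

Let $\omega(\xi)$ count the walls of $\xi$ inside $W_{s+1}$. A contributing $\xi$ is determined by these walls, the colour after each wall, and the first colour of each of the $q$ arcs. So the number of $\xi$ with $\omega(\xi)\le i$ is at most $6^{q+i}(e/\alpha)^i\le2^j$. Peeling now gives
$$z_{s+1}\le\max_\sigma\sum_\xi0.9^{\omega(\xi)}|a(\xi)|\le(98e/\beta)^j+\big((2/3)^j+0.9^i\big)z_s\le e^{N/1200}+e^{-\lambda N}z_s.$$
Iterating, for large $b$ we get
$$Z_{t_0}(W)\le z_{t_0}\le2e^{N/1200}+e^{-2N}7^N\le e^{N/600}=e^{bq/300}.$$

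**Step 2: doubling.** *Suppose $A\ge98$, $2K<b<n$ and $0.9^{(K-1)/2}A^4\le1$. Then $H(t,b,A)$ implies $H(t+K,2b,A)$.*

Let $W$ be a union of $q$ arcs of length at most $2b$. Enlarge each to length $\min(2b,n)$. Cut each component of the union, of length $\ell$ say, into $\lceil\ell/2b\rceil$ nearly equal arcs. This produces at most $q$ disjoint arcs with lengths in $[b,2b]$. Split a test along these arcs, and consider one $S$-broken test $f$.

Regard $f$ as a test on the $K$-neighbourhood of the arcs in $S$. Peel $K$ layers, each time first enlarging the set to a union of gate positions. The resulting tests live on the $2K$-neighbourhood, which is a union of at most $4|S|$ arcs of length at most $b$. At any colouring, their functions $h$ are bounded by the total absolute weight of the $K$-step histories under (2) that start there and end with no arc of $S$ monochrome.

A monochrome stretch loses at most one qubit at each end per layer. So throughout such a history, the $K$-neighbourhood of each arc in $S$ contains a wall. Since $b>2K$, a wall lies in at most two of these neighbourhoods. Every layer after the first thus has at least $|S|/2$ gates on walls. Consequently
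$$|\langle f\rangle_{t+K}|\le0.9^{(K-1)|S|/2}A^{4|S|}\le1.$$
Summing over $S$ gives $Z_{t+K}(W)\le2^q\,49^q\le A^q$.

**Step 3: conclusion.** Fix a large $b$ from Step 1. The constants $A=e^{b/300}$ and $K=\lfloor b/3\rfloor$ satisfy the conditions on $A$ and $K$ in Step 2, because $\frac16\log\frac{10}9>\frac4{300}$.

Keep $A$ and $K$ fixed, and double the arc length until one arc covers the ring. This gives $\sum_\pi|w_t(\pi)|\le A$ for some $t\le t_0+K\lceil\log_2n\rceil$. Each further layer fixes the constant colourings and has a gate on a wall of every other colouring. Hence $\eta\le A\cdot0.9^{\,d-t}$, which proves the lemma. $\square$

### Proof of Theorem 3

It suffices to show that, for each $c$, a block mean fails with probability at most $1/10$. The blocks are independent for fixed $\rho$. By the Chernoff bound and (1), the median then fails with probability at most
$$(4\cdot0.1\cdot0.9)^{T_1/2}\le e^{-T_1/2}\le\frac{m\delta-1}{2(m-1)C}\le\frac{\delta}{2C},$$
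and a union bound over $c$ finishes the proof. Our estimates depend only on the spectrum, so we write $O$ for $O_c$.

Both $w_1$ and the rule (2) are invariant under left multiplication of all colours by a fixed permutation. The six constant colourings therefore have equal weight. Taking $\sigma$ to be the all-identity colouring in (3) shows that this weight has modulus at most $1+\eta$.

**(a)** By (3),
$$\mathbb E[LX^2]=\sum_\pi w_d(\pi)\operatorname{tr}[(\rho\otimes O'\otimes O')R_\pi].$$
Let $B_l$ be the set of qubits at which $\pi$ fixes copy $l$. Then
$$\big|\operatorname{tr}[(Y_1\otimes Y_2\otimes Y_3)R_\pi]\big|\le\prod_{l=1}^3\|\operatorname{tr}_{B_l}Y_l\|_F.$$
Indeed, once these partial traces are taken, each remaining index joins two different tensors. Grouping indices by the pair they join turns the contraction into the trace of a product of three matrices, which is at most the product of their Frobenius norms.

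For every $B$ we have $\|\operatorname{tr}_B\rho\|_F\le1$. By Lemma 1, each Pauli coefficient of $O'$ is at most twice that of $O$ in modulus. A partial trace keeps exactly the Pauli strings that are trivial on $B$, so
$$\|\operatorname{tr}_BO'\|_F\le2\|\operatorname{tr}_BO\|_F\le2\|O\|_1.$$

Three constant colourings contribute zero, because $\operatorname{tr}O'=0$. The other three have $B_2=B_3=\emptyset$. With Lemma 2, this gives
$$\mathbb E[LX^2]\le12(1+\eta)\|O\|_F^2+4\eta\|O\|_1^2\le13\|O\|_F^2.$$
By Chebyshev's inequality, a block fails with probability at most $13/136<1/10$.

**(b)** Lemma 2 with $r=1$ gives $\mathbb EL^3\le\sum_\pi|w_d(\pi)|\le6+7\eta\le7$. By Hölder's inequality and Lemma 1,
$$\mathbb E[L|X|^{4/3}]\le(\mathbb EL^3)^{1/3}(\mathbb EX^2)^{2/3}\le28^{1/3}\|O\|_F^{4/3}.$$
Centring $X$ costs a factor of at most $2^{4/3}$. For independent centred variables and $1\le p\le2$, the $p$th absolute moment of the sum is at most twice the sum of the $p$th absolute moments [14]. With $p=4/3$, Markov's inequality bounds the failure probability of a block by
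$$16\left(\frac{\|O\|_F^4}{\epsilon^4T_2}\right)^{1/3}\le\frac1{10}.$$

**(c)** The truncation changes each cost value by at most $\epsilon/100$. It leaves an observable of no larger Frobenius norm and of rank at most $10^4\|O\|_F^2/\epsilon^2\le100T_2$. The variance bound of (a) applies to it. A block therefore fails with probability at most $13/(136\cdot0.99^2)<1/10$. $\square$
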